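\documentclass[a4paper,10pt,twoside]{scrartcl}
\usepackage{amssymb,amsmath,mathrsfs,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}

\begin{document}
\title{\Large Exact Reduction of Infinite Horizon Optimal Control Problems with Bounded Processes to Classical Problems,
and Non-Borel Attainable Sets of Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{Abstract.} A substitution of time maps the infinite horizon onto a bounded interval, but leaves a singularity at its end.
We show that this singularity can be removed.
Consider a problem with bounded processes, a summable density, state constraints and boundary conditions at infinity,
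whose data are continuous and satisfy two uniformity conditions in time.
We prove that it is the image, under a cost-preserving map, of a classical problem on $[0,1]$ with smooth data.
If only trajectories converging at infinity are admitted, the strong local minimizers correspond as well.
The boundary condition at infinity turns into one two-valued control.
As a consequence, there is a polynomial control-affine system, with one two-valued input and otherwise interval-valued inputs,
whose attainable set at time $1$ has every Suslin subset of a cube as a section.
Moreover, the existence of minimizers for a fixed coercive, nonconvex polynomial Lagrangian is $\Sigma^1_1$-complete
along a sequence of rational boundary data.
Finally, if bounded trajectories without a limit are admitted, then in general no Borel assignment of classical problems
preserves the existence of strong local minimizers. \\[2mm]
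\textbf{Keywords.} Optimal Control $\cdot$ Infinite Horizon $\cdot$ Time Transformation $\cdot$ State Constraints $\cdot$
Attainable Sets $\cdot$ Bellman Function $\cdot$ Suslin Sets
\end{abstract}

\section{Introduction}
There are two familiar ways to relate an infinite horizon problem to a problem on a bounded interval.
The first is to truncate the horizon. Its defects are well known (cf. \cite{Halkin,AseKry}).
The second is to map $[0,\infty)$ onto $[0,1)$, as is done in numerical methods \cite{Garg}.
This loses no information, but the new dynamics is singular at the final instant.
Tauchnitz \cite{Tauchnitz} proved a maximum principle for problems with bounded processes, state constraints and boundary conditions at infinity,
working in the space of continuous functions converging at infinity.
In Section 6 of that paper he asks how finite and infinite horizon problems are related.
He embeds the classical problem into his class, and he infers from the singularity that a reduction in the opposite direction is impossible. \\
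In this paper we show that the obstruction disappears once the state is rescaled and auxiliary variables are allowed.
Under the continuity and uniformity assumption (A) below, each of these problems reduces to a classical problem with smooth data and without state constraints.
The data can be taken polynomial if the problem is semialgebraic and the density is, for instance, exponential or of Weibull type with rational shape parameter.
The main difficulty is the condition at infinity. It prescribes no rate of convergence, so it is not a closed condition.
We express it by closed conditions together with one control that takes only the values $\pm1$.
The reduction always preserves global minimizers.
It preserves strong local minimizers when only convergent trajectories are admitted, and this restriction cannot be dropped.
The classical problem is abnormal, so the reduction does not yield a new maximum principle. \\
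Its consequences concern the classical theory.
Attainable sets of systems with compact control sets and uniformly bounded trajectories are compact if the velocity sets are convex \cite{Filippov}
or if the system is linear in the state \cite{Neustadt}.
For analytic data they need not be subanalytic \cite{LojSus}.
In general they are Suslin sets, that is, continuous images of Borel sets.
We prove that every Suslin subset of a cube is a section of one attainable set of a polynomial system.
We also determine the possible Bellman functions,
and we show that no Borel criterion on the data decides the existence of minimizers in nonconvex polynomial variational problems. \\
Several ingredients come from earlier work.
The two-valued control is the sawtooth of the Bolza--Young example \cite{Young}.
Trading a recurrence condition for a non-compact choice is an idea from the theory of fair computations \cite{AptOld,Harel}.
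Integers are detected by the sine function as in Richardson \cite{Richardson},
and one real number stores infinitely many data as in Bournez \& Pouly \cite{BouPou}.
The closest published results known to us are of two kinds.
Non-Borel value functions occur in dynamic programming with arbitrary Borel data (cf. \cite{BerShr}).
Asarin \& Maler \cite{AsaMal} and Bournez \cite{Bournez} compress infinite computations into finite time
and obtain arithmetical and hyperarithmetical reachability problems for discontinuous vector fields.
In our examples on $[0,1]$ the data are polynomial. \\
Section \ref{SecProblem} contains the problem and the reduction theorem, which is proved in Section \ref{SecProof}.
Section \ref{SecAttain} treats attainable sets and Bellman functions, and Section \ref{SecExist} the existence of minimizers.
In Section \ref{SecLimit} we show what fails for bounded trajectories without a limit.

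\section{Problem Formulation and the Reduction Theorem} \label{SecProblem}
Let $\R_+=[0,\infty)$, and let $\|\cdot\|$ be the maximum norm. As in \cite{Tauchnitz}, the problem is
\begin{eqnarray}
&& \label{P1} J\big(x(\cdot),u(\cdot)\big) = \int_0^\infty \omega(t) f\big(t,x(t),u(t)\big) \, dt \to \inf, \\
&& \label{P2} \dot{x}(t) = \varphi\big(t,x(t),u(t)\big), \qquad u(t) \in U \subseteq \R^m, \\
&& \label{P3} h_0\big(x(0)\big)=0, \qquad \lim_{t \to \infty} h_1\big(t,x(t)\big)=0,\\
&& \label{P4} g_j\big(t,x(t)\big) \leq 0, \quad t \in \R_+, \quad j=1,\dots,l.
\end{eqnarray}
The set $U\neq\emptyset$ is arbitrary. We assume:
\begin{enumerate}
\item[(A)] The density $\omega$ belongs to $L_1(\R_+,\R)$, and $f,\varphi,g_j,h_0,h_1$ are continuous.
On sets of the form $\R_+\times B$ with $B$ bounded, $f$ is bounded and $h_1$ is uniformly continuous.
\end{enumerate}

\begin{definition}
A process $(x,u)\in W^1_\infty(\R_+,\R^n)\times L_\infty(\R_+,U)$ is admissible if it satisfies (\ref{P2})--(\ref{P4}).
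In the convergent problem we require in addition that $x(\infty)=\lim_{t\to\infty}x(t)$ exists.
An admissible process $(x_*,u_*)$ is a strong local minimizer if, for some $\varepsilon>0$,
it minimizes $J$ among the admissible processes with $\|x-x_*\|_\infty\le\varepsilon$.
\end{definition}

A \emph{classical problem} has the same form on $[0,1]$, with $\omega=1$, a boundary condition at the instant $1$, and continuous data.
Its trajectories are Lipschitz and its controls are bounded and measurable.
We write $s$ for its time and a prime for $d/ds$.

\begin{definition} \label{DefRed}
A reduction of (\ref{P1})--(\ref{P4}) consists of a classical problem with controls $(\tilde u,v)\in U\times\R^M$,
a block $X\in\R^n$ of its state vector, and an absolutely continuous homeomorphism $s:\R_+\to[0,1)$ with locally Lipschitz inverse,
such that
\begin{equation} \label{Pi}
x(t)=(1+t)^2X\big(s(t)\big), \qquad u(t)=\tilde u\big(s(t)\big)
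\end{equation}
defines a cost-preserving map $\Pi$ from the admissible classical processes onto the admissible processes of (\ref{P1})--(\ref{P4}).
The preimages of a process are called its lifts.
\end{definition}

Under a reduction the infima coincide, and a classical process is a global minimizer if and only if its image is one.
Recall that a set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities.
A map is semialgebraic if its graph is.

\begin{theorem} \label{ThmRed}
Let (A) hold.
\begin{enumerate}
\item[(a)] The problem (\ref{P1})--(\ref{P4}) has a reduction to a classical problem with $C^\infty$ data, affine boundary conditions and no state constraints.
The map $\Pi$ takes strong local minimizers to strong local minimizers.
\item[(b)] The convergent problem has a reduction of the same kind in which a classical process is a strong local minimizer if and only if its image is one.
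\item[(c)] In (a) and (b) the classical data can be taken polynomial if $f,\varphi,g_j,h_0,h_1$ are semialgebraic and
\begin{equation} \label{Density}
\omega(t)=t^{k_1}(1+t)^{k_2}\exp(-\varrho t^{k_3})
\end{equation}
is summable, with $\varrho\ge0$ and rational exponents $k_1,k_2,k_3$, where $k_3>0$.
\item[(d)] If $\|x\|_\infty+\|\dot x\|_\infty+\|u\|_\infty$ is bounded on the set of admissible processes,
then in (a)--(c) the factor $\R^M$ of the control set can be replaced by a compact cube.
\end{enumerate}
\end{theorem}

Even for linear problems one cannot expect a reduction to a problem covered by Filippov's existence theorem.

\begin{example}
Consider
$$\int_0^\infty e^{-t}u(t)\,dt\to\inf,\qquad \dot x=u\in[0,1],\qquad x(0)=0,\qquad \lim_{t\to\infty}x(t)=1.$$
Every admissible process has positive cost, and postponing the motion shows that the infimum is $0$.
Theorem \ref{ThmRed} gives a polynomial classical problem with a compact control set.
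Like every reduction of this example, it has no global minimizer.
\end{example}

\section{The Proof of the Reduction Theorem} \label{SecProof}
\subsection{The Time Transformation}
\begin{lemma} \label{LemClock}
There is an absolutely continuous homeomorphism $s:\R_+\to[0,1)$ with locally Lipschitz inverse $t(\cdot)$ such that
$$r_0(s)=\frac1{1+t(s)},\qquad \Omega_0(s)=\int_0^{t(s)}\omega(\tau)\,d\tau$$
are Lipschitz. For the densities (\ref{Density}) one can achieve in addition that $t(\cdot)$ is a rational function
and that $\Omega_0$, together with a Lipschitz function $\zeta$, is the unique solution of a system
\begin{equation} \label{ClockODE}
\Omega'=A_1(s)\zeta,\qquad \zeta'=A_2(s)\zeta,\qquad \Omega(0)=0,\qquad \zeta(0)=1,
\end{equation}
where $A_1,A_2$ are continuous and semialgebraic on $[0,1)$.
\end{lemma}

\textbf{Proof.} Put $C=\|\omega\|_{L_1}+1$ and $s(t)=C^{-1}\int_0^t\big(|\omega(\tau)|+(1+\tau)^{-2}\big)\,d\tau$.
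Then $|r_0'|\le C$ and $|\Omega_0'|\le C$.

In the case (\ref{Density}), summability means that $k_1>-1$, and that $k_1+k_2<-1$ if $\varrho=0$.
Choose an integer $N\ge1$ with $N(1+k_1)\ge1$ and $Nk_3\ge1$, and with $N(-1-k_1-k_2)\ge1$ if $\varrho=0$. Put
$$t(s)=\Big(\frac s{1-s}\Big)^N,\qquad \zeta=\exp(-\varrho t^{k_3}),\qquad A_1=t^{k_1}(1+t)^{k_2}t',\qquad A_2=-\varrho\,(t^{k_3})'.$$
The first two conditions on $N$ make $A_1,A_2$ continuous at $s=0$.
Near $s=1$ the products $A_1\zeta$ and $A_2\zeta$ are bounded,
by the exponential factor if $\varrho>0$ and by the third condition if $\varrho=0$. \hfill$\square$\\

Both $s(\cdot)$ and $t(\cdot)$ are monotone and locally absolutely continuous.
So they preserve null sets, and the chain rule applies.
We identify functions of $t$ with functions of $s$.
Let $Q=r_0^2q$. Since $r_0'=-r_0^2t'$, we have for locally absolutely continuous $q$, or equivalently $Q$,
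\begin{equation} \label{Compress}
\dot q=\psi\quad\mbox{a.e.}\qquad\Longleftrightarrow\qquad Q'=r_0'\,(2r_0q-\psi)\quad\mbox{a.e.}
\end{equation}
If $q$ and $\psi$ are bounded, then $Q$ extends to a Lipschitz function on $[0,1]$.
This removes the singularity from the dynamics.
However, $Q(1)=0$ however $q$ behaves at infinity, so the condition at infinity needs a separate device.

\subsection{The Boundary Condition at Infinity}
A \emph{gauge} is a function $a:\R_+\to[0,1]$ with Lipschitz constant at most $1$. We put
$$\eta_a(t)=\exp\Big(-\int_0^ta(\tau)\,d\tau\Big).$$
A gauge is \emph{recurrent} if $\{t\ge T\,|\,a(t)=1\}$ has positive measure for every $T$.
In that case $\int_0^\infty a\,dt=\infty$ by the Lipschitz bound, and so $\eta_a(t)\to0$.
Conversely, recurrent gauges accommodate arbitrarily slow convergence.

\begin{lemma} \label{LemGauge}
Let $a_1$ be a gauge vanishing on $[T_1,\infty)$. Let $R>0$, and let $0\le\Delta(t)\le R\,\eta_{a_1}(t)$ on $\R_+$ with $\Delta(t)\to0$.
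Then there is a recurrent gauge $a$ with $a=a_1$ on $[0,T_1]$ and $\Delta\le R\,\eta_a$ on $\R_+$.
\end{lemma}

\textbf{Proof.} Put $\kappa=\eta_{a_1}(T_1)$.
Choose $t_1\ge T_1$ and $t_{j+1}\ge t_j+3$ such that $\Delta\le R\kappa e^{-2j}$ on $[t_j,\infty)$.
On each interval $[t_j,t_j+3]$ add to $a_1$ the trapezoid of height $1$ with slopes $1,0,-1$. Its integral is $2$.
The resulting gauge is recurrent. It satisfies $\eta_a=\eta_{a_1}$ on $[0,t_1]$ and $\eta_a\ge\kappa e^{-2j}$ on $[t_j,t_{j+1}]$. \hfill$\square$

\subsection{The Two-Valued Control}
\begin{lemma} \label{LemSaw}
Let $y_0$ be $1$-Lipschitz on $[0,1]$, and let $\epsilon$ be continuous on $[0,1]$ and positive on $[0,1)$.
Then there is a Lipschitz function $y$ with $|y'|=1$ a.e. and $|y-y_0|\le\epsilon$.
\end{lemma}

\textbf{Proof.} Choose $0=s_0<s_1<\dots\to1$ with $2(s_{i+1}-s_i)\le\epsilon$ on $[s_i,s_{i+1}]$.
On this interval join $y_0(s_i)$ to $y_0(s_{i+1})$ by a segment of slope $1$ followed by a segment of slope $-1$.
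Put $y(1)=y_0(1)$. \hfill$\square$

\begin{lemma} \label{LemRec}
A gauge $a$ is recurrent if and only if there are Lipschitz functions $\beta,y$ on $[0,1]$ with $\beta(1)=0$ and, almost everywhere,
\begin{equation} \label{Gadget}
-1\le\beta'\le0,\qquad (1-a)\beta'=0,\qquad |y|\le\beta,\qquad y'\in\{-1,1\}.
\end{equation}
\end{lemma}

\textbf{Proof.} Let $a$ be recurrent. Let $\beta(s)$ be the measure of the part of $(s,1)$ on which $a=1$.
Then $\beta>0$ on $[0,1)$, and Lemma \ref{LemSaw} with $y_0=0$ and $\epsilon=\beta$ provides $y$.

Conversely, let (\ref{Gadget}) hold. If $\beta(s)=0$ for some $s<1$, then $\beta$ and $y$ vanish on $[s,1]$, which contradicts $|y'|=1$.
Hence $\beta(s)>\beta(1)$ for all $s<1$.
So every interval $(s,1)$ contains a set of positive measure on which $\beta'\ne0$, and there $a=1$. \hfill$\square$

\subsection{The Classical Problem} \label{SecClassical}
Put $\Delta(t,x)=\min\{1,\|h_1(t,x)\|\}$. We introduce the state
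$$Y=(r,\Omega,Q,x^0,R,\beta,y),\qquad Q\in\R^{n+2},\quad x^0\in\R^n,$$
whose other components are scalar. We use the abbreviations $t=t(s)$ and $q=(x,a,\eta)=Q/r^2$.
The block $X$ consists of the first $n$ components of $Q$.
The controls are $u\in U$ and $v=(Y',\sigma,\mu,\ell)$, where $\sigma,\mu,\ell$ are scalar.
For $0\le s<1$ we impose (\ref{Gadget}) and
\begin{eqnarray}
&& \label{R1} r=r_0(s),\qquad \Omega=\Omega_0(s),\qquad (x^0)'=0,\qquad R'=0,\qquad h_0(x^0)=0,\\
&& \label{R2} Q'=r'\Big(2rq-\big(\varphi(t,x,u),\,\sigma,\,-a\eta\big)\Big),\qquad |\sigma|\le1,\qquad 0\le a\le1,\\
&& \label{R3} g_j(t,x)\le0,\quad j=1,\dots,l,\qquad \Delta(t,x)\le R\eta,\\
&& \label{R4} \mu=\|x\|+\|\varphi(t,x,u)\|,\qquad \ell=\Omega'f(t,x,u).
\end{eqnarray}
The boundary conditions are
\begin{equation} \label{R5}
X(0)=x^0(0),\qquad Q_{n+2}(0)=1,\qquad \beta(1)=0.
\end{equation}
A \emph{solution} is a Lipschitz function $Y$ with bounded measurable controls that satisfies (\ref{Gadget})--(\ref{R4}) almost everywhere, and (\ref{R5}).
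Its cost is $\int_0^1\ell\,ds$.

\begin{lemma} \label{LemOnto}
Formula (\ref{Pi}) defines a cost-preserving map $\Pi$ from the solutions onto the admissible processes.
Every admissible process has a lift with $R=1$.
\end{lemma}

\textbf{Proof.} Take a solution. The relations that contain no control hold for all $s<1$ by continuity.
By (\ref{Compress}), (\ref{R2}) and (\ref{R5}), the function $x$ solves (\ref{P2}), $a$ is a gauge, and $\eta=\eta_a$.
Since $\mu$ is bounded, $x\in W^1_\infty$.
The initial condition and (\ref{P4}) follow from (\ref{R1}), (\ref{R3}) and (\ref{R5}).
By Lemma \ref{LemRec} the gauge is recurrent. Hence $\eta(t)\to0$, and (\ref{R3}) gives $h_1(t,x(t))\to0$.
Finally $\Omega'\,ds=\omega\,dt$, so the costs agree.

Conversely, let $(x,u)$ be admissible. Apply Lemma \ref{LemGauge} to $\Delta(t,x(t))$ with $a_1=0$ and $R=1$,
and take $\beta,y$ from Lemma \ref{LemRec}.
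Put $q=(x,a,\eta_a)$, $\sigma=\dot a$ and $x^0=x(0)$.
By (\ref{Compress}) the function $Q=r_0^2q$ is Lipschitz, and by (A) the controls defined by (\ref{R4}) are bounded. \hfill$\square$

\subsection{Strong Local Minimizers}
\begin{lemma} \label{LemOpen}
Let $Y_*$ be the trajectory of a lift of $(x_*,u_*)$, and let $0<\delta<1$.
There is $\varepsilon>0$ such that every admissible process with $\|x-x_*\|_\infty\le\varepsilon$ has a lift with $\|Y-Y_*\|_\infty\le3\delta$.
\end{lemma}

\textbf{Proof.} Choose $T$ with $(1+T)^{-2}\le\delta$ and $1-s(T)\le\delta$.
Let $a_1=a_*$ on $[0,T]$ and $a_1(t)=\max\{0,a_*(T)-(t-T)\}$ for $t>T$.
This gauge vanishes on $[T+1,\infty)$ and satisfies $a_1\le a_*$.
Hence $\eta_{a_1}\ge\eta_*$ and $\eta_{a_1}\ge e^{-T-1}$. Note also that $R_*\ge0$ by (\ref{R3}).
By (A) there is $\varepsilon\in(0,\delta]$ such that $\|x-x_*\|_\infty\le\varepsilon$ implies
$$\Delta\big(t,x(t)\big)\le\Delta\big(t,x_*(t)\big)+\delta e^{-T-1}\le(R_*+\delta)\,\eta_{a_1}(t),\qquad t\in\R_+.$$
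For an admissible process of this kind put $R=R_*+\delta$, and take the recurrent gauge $a$ of Lemma \ref{LemGauge}.
Define $\beta$ by $\beta(1)=0$ and
$$\beta'=\beta_*'\quad\mbox{on }[0,s(T)],\qquad \beta'=-\mathbf 1_{\{a=1\}}\quad\mbox{on }(s(T),1).$$
Then $0<\beta\le1$ on $[0,1)$ and $|\beta-\beta_*|\le\delta$.
The function $y_0=(1-\delta)\max\{-\beta,\min\{y_*,\beta\}\}$ is $1$-Lipschitz, and $|y_0-y_*|\le2\delta$.
Lemma \ref{LemSaw} with $\epsilon=\delta\beta$ gives $y$ with $|y'|=1$, $|y|\le\beta$ and $|y-y_*|\le3\delta$.

These functions define a lift as in Lemma \ref{LemOnto}.
The components $r^2a$ and $r^2\eta$ agree with those of $Y_*$ on $[0,s(T)]$, and afterwards both lie in $[0,\delta]$.
The components $X$, $x^0$ and $R$ differ from those of $Y_*$ by at most $\delta$. \hfill$\square$

\begin{lemma} \label{LemCont}
Suppose that every admissible trajectory converges and satisfies
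\begin{equation} \label{Conv}
\|x(t)-x(\infty)\|\le\big\|h_1\big(t,x(t)\big)\big\|,\qquad t\in\R_+.
\end{equation}
If solutions $Y_k$ converge uniformly to a solution $Y_*$, then $x_k\to x_*$ uniformly on $\R_+$.
\end{lemma}

\textbf{Proof.} On bounded intervals, $x_k\to x_*$ and $R_k\eta_k\to R_*\eta_*$ uniformly.
Given $0<\delta<1$, choose $T$ with $R_*\eta_*(T)<\delta$. For large $k$ we also have $R_k\eta_k(T)<\delta$.
Since $\eta_k$ is nonincreasing, (\ref{R3}) and (\ref{Conv}) give $\|x_k(t)-x_k(\infty)\|<\delta$ for $t\ge T$.
Hence $\|x_k(t)-x_k(T)\|<2\delta$ for $t\ge T$, and the same holds for $x_*$.
Therefore $\limsup_k\|x_k-x_*\|_\infty\le4\delta$. \hfill$\square$

\subsection{Completion of the Proof}
Let $\Gamma_0$ be the set of all $(s,Y,u,v)$ with $0\le s<1$ and $u\in\R^m$ that satisfy (\ref{Gadget})--(\ref{R4}).
It is relatively closed in $\{s<1\}$. So its closure $\Gamma$ contains additional points only over $s=1$.
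Like every closed set, $\Gamma$ is the zero set of a $C^\infty$ function $P\ge0$. Consider the classical problem
\begin{equation} \label{Classical}
\int_0^1\ell\,ds\to\inf,\qquad Y'=v_Y,\qquad \chi'=P(s,Y,u,v),\qquad \chi(0)=\chi(1)=0,\qquad (\ref{R5}),
\end{equation}
where $v_Y$ is the first block of $v$.
Its admissible processes are exactly the solutions of Section \ref{SecClassical}, with $\chi=0$.
By Lemma \ref{LemOnto} it is a reduction.
By Lemma \ref{LemOpen}, cheaper processes near $x_*$ have cheaper lifts near any given lift of $(x_*,u_*)$. This proves (a).

For (b), add to the infinite horizon problem a constant state $x^\infty\in\R^n$ with free initial value, and append $x-x^\infty$ to $h_1$.
The admissible processes of the extended problem are those of the convergent problem, with $x^\infty=x(\infty)$.
Uniform distances are unchanged, and (A) and (\ref{Conv}) hold.
Apply (a) to the extended problem. By Lemma \ref{LemCont}, every lift of a strong local minimizer is a strong local minimizer.

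For (c), add the state $\zeta$ and replace the relation $\Omega=\Omega_0(s)$ by (\ref{ClockODE}).
Then $\Gamma$ is closed and semialgebraic.
By the finiteness theorem \cite[Theorem 2.7.2]{BCR}, it has the form $\bigcup_i\bigcap_j\{p_{ij}\ge0\}$ with finitely many polynomials $p_{ij}$.
With additional controls $\theta_j,\vartheta_j$ put
$$P=\prod_i\sum_j\big(\theta_j^2p_{ij}-\vartheta_j^2\big)^2+\sum_j\big(\theta_j^2+\vartheta_j^2-1\big)^2 .$$
If $P=0$, then for some $i$ all $p_{ij}$ are nonnegative.
Conversely, at a point of $\Gamma$ take the first such $i$ and put $\theta_j=(1+p_{ij})^{-1/2}$ and $\vartheta_j=(1-\theta_j^2)^{1/2}$.
This choice is bounded and Borel, and it gives $P=0$. So this polynomial can be used in (\ref{Classical}).

Under the assumption of (d), the relations (\ref{Gadget})--(\ref{R4}) bound all components of $v$, uniformly over all solutions.
Hence restricting $v$ to a large cube changes nothing. Theorem \ref{ThmRed} is proved. \hfill$\square$

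\begin{remark}
If $y'\in\{-1,1\}$ is replaced by $y'\in[-1,1]$, then $a=\beta=y=0$ and $R=1$ are always allowed.
One obtains a reduction of the problem without the condition at infinity.
So convexifying this one control deletes exactly that condition.
\end{remark}

\begin{remark}
Since $P\ge0$ vanishes along admissible processes, each of them is an abnormal extremal of (\ref{Classical}):
take the adjoint of $\chi$ equal to $-1$ and all other adjoints equal to $0$.
\end{remark}

\section{Attainable Sets and Bellman Functions} \label{SecAttain}
For Suslin sets, also called analytic sets, we refer to \cite[Section 14]{Kechris}.
Every cube contains Suslin sets that are not Borel.

\begin{theorem} \label{ThmAttain}
Let $d\ge1$. There are polynomial vector fields $F_0,\dots,F_M$ with rational coefficients and a rational vector $z_0$ with the following property.
The attainable set $\mathscr R$ at time $1$ of the system
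\begin{equation} \label{System}
Z'=F_0(Z)+\sum_{i=1}^Mv_iF_i(Z),\qquad Z(0)=0,\qquad v\in[-1,1]^{M-1}\times\{-1,1\},
\end{equation}
is bounded, and its sections
$$\{z\in\R^d\,|\,(\xi,z,z_0)\in\mathscr R\},\qquad \xi\in[0,1],$$
are exactly the Suslin subsets of $[0,1]^d$. In particular, $\mathscr R$ is not a Borel set.
\end{theorem}

We first construct an infinite horizon problem with the analogous property, and then we reduce it.

\subsection{A Universal Sequence of Boxes}
A \emph{box} is a product of closed, possibly degenerate, intervals with rational endpoints.
We use Kleene's theorem (cf. \cite[Chapter 16]{Rogers}):
there is a uniformly decidable sequence of trees $T_n$ of finite sequences of natural numbers
such that $\{n\ge1\,|\,T_n\mbox{ has an infinite branch}\}$ is $\Sigma^1_1$-complete.

\begin{lemma} \label{LemBoxes}
There is a computable sequence of boxes $B_j\subseteq[0,1]^{d+2}$ such that
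$$\mathscr S=\big\{(\xi,z)\,\big|\,\mbox{for some }\alpha,\ (\xi,z,\alpha)\in B_j\mbox{ for infinitely many }j\big\}$$
has the following properties.
\begin{enumerate}
\item[(a)] The sections $\mathscr S_\xi$, $\xi\in[0,1]$, are exactly the Suslin subsets of $[0,1]^d$.
\item[(b)] The point $(\frac12,\frac1n,\dots,\frac1n)$ belongs to $\mathscr S$ if and only if $T_n$ has an infinite branch.
\end{enumerate}
\end{lemma}

\textbf{Proof.} Let $C_1,C_2,\dots$ be a computable list of the closed dyadic subcubes of $[0,1]^{d+1}$ in which each cube occurs infinitely often.
For a word $w\in\{0,2\}^i$ let $J_w$ be the corresponding closed interval of length $3^{-i}$ in the construction of the Cantor set.
To finite sequences $\tau$ of natural numbers assign intervals $I_\tau$ as follows.
The empty sequence receives $[0,1]$, and $I_{\tau k}$ is the image of $[4^{-k-1},2\cdot4^{-k-1}]$ under the increasing affine map of $[0,1]$ onto $I_\tau$.
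The sequence $B_j$ lists, once for each index, the boxes
$$J_w\times C_i\quad(i\ge1,\ w\in\{0,2\}^i,\ w_i=2),\qquad\quad \{(\tfrac12,\tfrac1n,\dots,\tfrac1n)\}\times I_\tau\quad(n\ge1,\ \tau\in T_n).$$

The number $\frac12$ lies in no $J_w$.
The intervals $I_\tau$ are nested along branches and disjoint for incomparable sequences. This gives (b).

The set $\mathscr S$ is the projection of a Borel set, so its sections are Suslin sets.
Conversely, a Suslin set $A\subseteq[0,1]^d$ is the projection of a $G_\delta$ set $G\subseteq[0,1]^{d+1}$ \cite[14.3]{Kechris}.
Write $G=\bigcap_kO_k$ with decreasing, relatively open sets $O_k$.
Each $O_k$ is the union of the maximal closed dyadic cubes it contains.
These have disjoint interiors, so a point lies in at most $2^{d+1}$ of them.
Assign distinct indices $i$ to all pairs consisting of a number $k$ and one of these cubes, in such a way that $C_i$ is that cube.
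A point lies in $C_i$ for infinitely many assigned indices if and only if it lies in infinitely many $O_k$, that is, in $G$.
Let $\xi$ have the ternary digit $2$ at the assigned indices and $0$ elsewhere. Then $\mathscr S_\xi=A$. \hfill$\square$

\subsection{A Universal Infinite Horizon Problem}
\begin{lemma} \label{LemUniv}
There is a system (\ref{P2})--(\ref{P4}) with rational coefficients and the following properties.
The map $\varphi$ is autonomous, polynomial and affine in $u$. The set $U$ is a box, and $g_j,h_0,h_1$ are affine functions of $x$.
The state contains constant components $(\xi,z)$, and admissible trajectories stay in $[-1,1]^n$.
An admissible process with given $(\xi,z)$ exists if and only if $(\xi,z)\in\mathscr S$.
\end{lemma}

\textbf{Proof.} Describe $B_j$ by the tuple of nonnegative integers consisting of $j$, a common denominator of the endpoints, and their numerators.
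These tuples form a recursively enumerable set.
By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Matiyasevich},
every such set is the projection, onto the first coordinates, of the set of nonnegative integer zeros of an integer polynomial $D(k_1,\dots,k_\nu)$.
Thus each zero $k$ describes the box $B_{k_1}$, and every $B_j$ is described by some zero.

We use constant states $p=(\xi,z,\alpha)\in[0,1]^{d+2}$ with free initial values. For $i=0,\dots,\nu$ we use the states
$$\dot b_i=-u_ib_i^2,\qquad \dot c_i=-u_ie_i,\qquad \dot e_i=u_ic_i,\qquad (b_i,c_i,e_i)(0)=(1,1,0),\qquad b_i\le1,\qquad |u_i|\le1.$$
With $\theta_i(t)=\int_0^tu_i\,d\tau$ this means $\theta_i\ge0$, $b_i=1/(1+\theta_i)$, $c_i=\cos\theta_i$ and $e_i=\sin\theta_i$.

Call a state a \emph{hit} if the following conditions hold: all $e_i$ vanish, $3\le\theta_0\le4$,
the vector $k=(\theta_1,\dots,\theta_\nu)/\theta_0$ satisfies $D(k)=0$, and $p$ lies in the box described by $k$.
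The first two conditions force $\theta_0=\pi$ and make $k$ integral.
After clearing the positive denominators, the hits are described by finitely many inequalities $H_j(p,b,e)\ge0$ with rational polynomials $H_j$.
We scale these so that $|H_j|\le1$ when all arguments lie in $[-1,1]$.
With further controls $w,w_j\in[0,1]$ we add
$$\dot\lambda=-w\lambda,\qquad \lambda(0)=1,\qquad \dot\gamma_j=wH_j(p,b,e)-w_j,\qquad 0\le\gamma_j\le0.$$
These relations can be satisfied if and only if $w=0$ at almost all times at which the state is not a hit.
The boundary condition at infinity is
$$\lim_{t\to\infty}b_1(t)=0,\qquad \lim_{t\to\infty}\lambda(t)=0.$$

For an admissible process, $\int_0^\infty w\,dt=\infty$. So there are hits at arbitrarily late times.
Since $\theta_1(t)\to\infty$, the point $p$ lies in $B_j$ for infinitely many $j$.
Conversely, let $p\in B_j$ for $j=j_1<j_2<\dots$. Choose zeros $k$ of $D$ with $k_1=j_1,j_2,\dots$.
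Steer $\theta$ along straight segments through the points $\pi(1,k)$, with $w=0$.
At each of these points rest for one unit of time with $w=1$. This process is admissible. \hfill$\square$

\begin{remark}
This problem has no reduction to a classical problem with control-affine dynamics and a closed convex control set.
In such a problem the admissible processes with a given bound on state and control form a compact set,
for uniform convergence of states and weak$^*$ convergence of controls.
So the admissible initial states form a $\sigma$-compact set, and $\mathscr S$ would be Borel.
\end{remark}

\subsection{The Passage to the Finite Horizon}
\begin{lemma} \label{LemNormal}
There are a set $V=[-L,L]^{M'}\times\{-1,1\}$, $L\in\N$, and finitely many rational polynomials $p_j(Z,v)$, affine in $v$, with the following property.
Let $v_Z$ denote the first block of $v$. The system
\begin{equation} \label{Normal}
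Z'=v_Z,\qquad v\in V,\qquad p_j(Z,v)\ge0\quad\mbox{a.e. on }[0,1],\qquad Z(0)=0,\qquad Z(1)=(\xi,z,0,\dots,0,1),
\end{equation}
has a solution if and only if $(\xi,z)\in\mathscr S$.
\end{lemma}

\textbf{Proof.} Apply Section \ref{SecClassical} to the problem of Lemma \ref{LemUniv}, with $f=0$, $\omega=(1+t)^{-2}$ and $s=t/(1+t)$.
Substitute $r=1-s$, $\Omega=s$ and $R=1$. The last choice is allowed by Lemma \ref{LemOnto}.
Omit (\ref{R4}), since the other relations already bound $x$ and $\dot x$.
As $0<b_1,\lambda\le1$, the inequality $\Delta\le\eta$ reads $b_1\le\eta$, $\lambda\le\eta$.
Multiply the relations by powers of $1-s$.
Apart from $y'\in\{-1,1\}$, they become equations and non-strict inequalities that are polynomial in $(s,Y)$ and affine in the controls.
All states and controls are uniformly bounded along solutions.

Each initial condition in (\ref{R5}) has the form $\gamma(Y(0))=0$ with $\gamma$ affine.
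Replace it by $|\gamma(Y)|\le L_1s$, where the integer $L_1$ bounds the derivative of $\gamma(Y)$ along solutions.
Replace $\beta(1)=0$ by $0\le\beta\le1-s$. This does not change the set of solutions.

Let $(\xi,z)$ be the corresponding components of the constant state $x^0$, and put
$$Z=\big(s\xi,\,sz,\,\hat Y,\,s\big),\qquad \hat Y=s(1-s)Y.$$
Let $v$ consist of $Z'$ and all former controls, with $y'$ in the last place. Let $L$ bound these along solutions.
In all relations, and in the definition of the first $d+1$ components of $Z$, substitute $Y=\hat Y/(s(1-s))$ and clear the denominators. Add the equations
$$s'=1,\qquad s(1-s)\hat Y'=(1-2s)\hat Y+s^2(1-s)^2v_Y.$$
Writing each equation as two inequalities, we obtain the polynomials $p_j$.

Every former solution yields a solution of (\ref{Normal}).
Conversely, given a solution of (\ref{Normal}), the function $Y=\hat Y/(s(1-s))$ has the bounded derivative $v_Y$ on $(0,1)$.
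So it extends to a Lipschitz function on $[0,1]$ and is a former solution.
By continuity, its parameters are the first $d+1$ components of $Z(1)$.
Now apply Lemmas \ref{LemOnto} and \ref{LemUniv}. \hfill$\square$\\

\textbf{Proof of Theorem \ref{ThmAttain}.} Let the integer $L_2$ bound all $|p_j(Z,v)|$ for $\|Z\|\le L$ and $v\in V$. Consider the system
$$Z'=v_Z,\qquad \chi_j'=p_j(Z,v)-\vartheta_j,\qquad \chi_0'=\sum_{j\ge1}\chi_j^2,\qquad v\in V,\qquad \vartheta_j\in[0,L_2],$$
started at the origin. It is affine in the controls, and its trajectories on $[0,1]$ are uniformly bounded.
An affine change of the controls gives it the form (\ref{System}).
We have $\chi_0(1)=0$ if and only if all $\chi_j$ vanish identically, that is, if and only if $\vartheta_j=p_j(Z,v)$ a.e.
By Lemma \ref{LemNormal}, the point with $Z=(\xi,z,0,\dots,0,1)$ and $\chi=0$ is attainable if and only if $(\xi,z)\in\mathscr S$.
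Lemma \ref{LemBoxes}(a) completes the proof. \hfill$\square$

\subsection{Bellman Functions} \label{SecBellman}
We need a standard measurability fact. Regard processes as points of the Polish space $C\times L_{1,\rm loc}$, with locally uniform convergence in the first factor.
The map $(x,u)\mapsto\int\psi(t,x(t),u(t))\,dt$ is continuous if $\psi$ is bounded, continuous and vanishes for large $t$.
By the monotone class theorem it is Borel for every Borel function $\psi\ge0$.
Hence, if $U$ is Borel, the admissible processes form a Borel set on which the cost is Borel.
The same argument applies jointly in a parameter from a Polish space on which the data depend continuously.

A function $\mathscr V$ is called lower semianalytic if all sets $\{\mathscr V<c\}$ are Suslin sets (cf. \cite{BerShr}).

\begin{corollary}
For $\mathscr V:[0,1]^d\to[0,1]\cup\{\infty\}$ the following are equivalent.
\begin{enumerate}
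\item[(i)] The function $\mathscr V$ is lower semianalytic.
\item[(ii)] There is a problem (\ref{P1})--(\ref{P4}) satisfying (A), with a Borel set $U$,
whose infimum is $\mathscr V(z)$ when $d$ given components of $x(0)$ are prescribed to equal $z$.
\item[(iii)] For some $\xi\in[0,1]$, $\mathscr V$ is the value function of the classical Mayer problem
$$\mathscr V(z)=\inf\{c\,|\,(\xi,z,c,z_0)\in\mathscr R\},$$
where $\mathscr R$ is the attainable set of Theorem \ref{ThmAttain} for the dimension $d+1$.
\end{enumerate}
\end{corollary}

\textbf{Proof.} In (ii) and (iii) the sets $\{\mathscr V<c\}$ are projections of Suslin sets, which gives (i).
Under (i) the set
$$A=\{(z,c)\in[0,1]^{d+1}\,|\,\mathscr V(z)\le c\}=\bigcap_{\rho\in\mathbb Q}\{(z,c)\in[0,1]^{d+1}\,|\,\mathscr V(z)<\rho\mbox{ or }c\ge\rho\}$$
is a Suslin set. Theorem \ref{ThmAttain} gives (iii).
For (ii), use Lemma \ref{LemUniv} in dimension $d+1$, fix $\xi$ with $\mathscr S_\xi=A$, and take $f=c$ and $\omega=(1+t)^{-2}$. \hfill$\square$

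\section{The Existence of Minimizers} \label{SecExist}
We turn to the basic problem of the calculus of variations, posed over absolutely continuous arcs:
\begin{equation} \label{CV}
\int_0^1\mathscr L\big(W(s),W'(s)\big)\,ds\to\inf,\qquad W(0)=0,\qquad W(1)=(\xi,z,z_0).
\end{equation}
In this section $|\cdot|$ is the Euclidean norm.

\begin{theorem} \label{ThmExist}
There are a polynomial $\mathscr L$ with rational coefficients, an integer $C$ with $\mathscr L(W,W')\ge(|W'|^2-C^2)^2$,
and a rational vector $z_0$ such that the infimum in (\ref{CV}) is $0$ for all $(\xi,z)\in[0,1]^2$ and the following holds.
\begin{enumerate}
\item[(a)] The sets $\{z\in[0,1]\,|\,(\ref{CV})\mbox{ has a minimizer}\}$, $\xi\in[0,1]$, are exactly the Suslin subsets of $[0,1]$.
\item[(b)] The set of integers $n\ge1$ for which (\ref{CV}) with $(\xi,z)=(\frac12,\frac1n)$ has a minimizer is $\Sigma^1_1$-complete.
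\end{enumerate}
\end{theorem}

By (a), no Borel condition on the boundary data is necessary and sufficient for existence.
By (b), existence cannot be decided even with an oracle for all true statements of first-order arithmetic.\\

\textbf{Proof.} Use Lemma \ref{LemNormal} with $d=1$, and add to the $p_j$ polynomial inequalities describing $V$.
Let $W=(Z,\Xi,\Upsilon,\Theta,y_1,y_2)$. Replace the block $v_Z$ by $Z'$, and each other component $v_i$ by $(\Xi_i')^2-(\Upsilon_i')^2$. Put
$$\mathscr L=\Big(y_1^2+\big((y_1')^2-1\big)^2\Big)\sum_j\big(p_j(Z,v)-(\Theta_j')^2\big)^2+\big(|W'|^2-C^2\big)^2 .$$
The boundary values of $Z$ are those in (\ref{Normal}). All other components vanish at both ends.
We use repeatedly that every bounded measurable function $\psi\ge0$ equals $|\phi'|$ for some Lipschitz $\phi$ with $\phi(0)=\phi(1)=0$:
change the sign once, at a suitable instant.
In particular, for $C$ large, $y_2$ can be chosen in both constructions below so that the last term of $\mathscr L$ vanishes.

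Let $Z$ be affine, let $\Xi=\Upsilon=\Theta=0$, and let $y_1$ be a sawtooth with slopes $\pm1$ and amplitude tending to $0$.
The integral tends to $0$, so the infimum is $0$.

If $(\xi,z)\in\mathscr S$, take a solution of (\ref{Normal}). Put $y_1=0$ and
$$(\Xi_i')^2=\max\{v_i,0\},\qquad (\Upsilon_i')^2=\max\{-v_i,0\},\qquad (\Theta_j')^2=p_j(Z,v).$$
Then $\mathscr L=0$ a.e.
Conversely, let $\mathscr L=0$ a.e. along an arc.
The first factor is positive almost everywhere, because $y_1'=0$ a.e. on $\{y_1=0\}$.
Hence $p_j(Z,v)\ge0$ a.e. for all $j$, and so $(\xi,z)\in\mathscr S$.
Thus a minimizer exists if and only if $(\xi,z)\in\mathscr S$, and Lemma \ref{LemBoxes} gives (a) and (b). \hfill$\square$

\section{Bounded Trajectories without a Limit} \label{SecLimit}
The space of continuous functions converging at infinity is separable, while the space of bounded continuous functions is not.
This is why Theorem \ref{ThmRed}(b) concerns the convergent problem.

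\begin{example} \label{ExOsc}
Let $\vartheta\in[0,1]$ be a constant state with free initial value, let the cost be $\vartheta$, and let
$$\dot x_1=-\vartheta x_2,\qquad \dot x_2=\vartheta x_1,\qquad (x_1,x_2)(0)=(1,0).$$
Trajectories with different $\vartheta$ have uniform distance greater than $1$.
So every number in $[0,1]$ is the cost of a strong local minimizer.
In a classical problem, a strong local minimizer minimizes the cost over the processes with trajectory in some member of a fixed countable base of $C([0,1],\R^n)$.
Hence only countably many costs occur, and no reduction preserves all strong local minimizers.
\end{example}

The obstruction persists if we ask only that the existence of minimizers be preserved.
Let $\mathscr C$ be the Polish space of all classical problems with closed control sets.
Here a problem is given by its dimensions, its data, and a continuous function with zero set $U$, and functions carry the topology of locally uniform convergence.
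A set is of class $\boldsymbol\Sigma^1_2$ if it is the projection of the complement of a Suslin set.
This class contains the Suslin sets and their complements.
It is closed under countable intersections, projections and Borel preimages, but not under complements \cite[Section 37]{Kechris}.

\begin{theorem} \label{ThmNo}
There is a problem (\ref{P1})--(\ref{P4}) satisfying (A), with semialgebraic data and a compact control set,
whose initial condition depends on $(\xi,z)\in[0,1]^2$ and which has the following properties.
\begin{enumerate}
\item[(a)] The sets $E_\xi=\{z\,|\,\mbox{a strong local minimizer exists}\}$ are exactly the $\boldsymbol\Sigma^1_2$ subsets of $[0,1]$.
\item[(b)] For some $\xi$ there is no Borel map $\Phi:[0,1]\to\mathscr C$ such that $\Phi(z)$ has a strong local minimizer exactly when $z\in E_\xi$.
The same holds with global minimizers of $\Phi(z)$.
\end{enumerate}
\end{theorem}

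\textbf{Proof.} Take the problem of Lemma \ref{LemUniv} with $d=2$, and call its parameters $(\xi,z,\vartheta)$.
We make it homogeneous. Let $c\ge0$ be a constant state with free initial value, and let $\Lambda$ be the nearest-point projection onto $[-1,1]^n$.
Replace $x$ by a state $\hat x$ with
$$\frac{d\hat x}{dt}=c\,\varphi\big(\Lambda(\hat x/c),u\big),\qquad \|\hat x\|\le c .$$
The right-hand side is extended by $0$ for $c\le0$. It is continuous and semialgebraic.
In the state constraints and boundary conditions replace each affine expression $Ax+b$ by $A\hat x+cb$.
Add the states $\vartheta,x_1,x_2$ of Example \ref{ExOsc}, and require that the parameter components of $\hat x(0)$ equal $c\,(\xi,z,\vartheta)$.
Finally put $f=-c$ and $\omega=(1+t)^{-2}$, so that $J=-c$.

For every $\vartheta$ there are admissible processes with $c=0$ and $\hat x=0$.
The admissible processes with $c>0$ are those for which $\hat x/c$ is admissible in Lemma \ref{LemUniv}.
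They exist if and only if $(z,\vartheta)\in\mathscr S_\xi$.
In that case every admissible process with this $\vartheta$ has the form $\hat x=cx$ with an admissible $x$, and increasing $c$ slightly improves it.
If $(z,\vartheta)\notin\mathscr S_\xi$, then a process with this $\vartheta$ is a strong local minimizer,
because all processes within distance $1$ have the same $\vartheta$ and hence $c=0$. Therefore
$$E_\xi=\{z\in[0,1]\,|\,(z,\vartheta)\notin\mathscr S_\xi\mbox{ for some }\vartheta\in[0,1]\},$$
and (a) follows from Lemma \ref{LemBoxes}(a).

For (b), fix the dimensions and an open set $O\subseteq C([0,1],\R^n)$.
Let $A_O$ consist of the pairs $(\mathfrak p,c)\in\mathscr C\times\R$ such that $\mathfrak p$ has an admissible process with trajectory in $O$ and cost $c$.
By Section \ref{SecBellman} this is a Suslin set.
Put $\mathscr V_O(\mathfrak p)=\inf\{c\,|\,(\mathfrak p,c)\in A_O\}$.
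This infimum is not attained if and only if, for some $c\in[-\infty,\infty]$,
$$\mathscr V_O(\mathfrak p)\le c,\qquad \mathscr V_O(\mathfrak p)\ge c,\qquad (\mathfrak p,c)\notin A_O .$$
The first condition defines a Suslin set, and the other two define complements of Suslin sets.
So non-attainment is a $\boldsymbol\Sigma^1_2$ property of $\mathfrak p$.
Taking the whole space for $O$, we see that the problems without a global minimizer form a $\boldsymbol\Sigma^1_2$ set.
Intersecting over a countable base, we get the same for the problems without a strong local minimizer.
If $\Phi$ existed, the complement of $E_\xi$ would be of class $\boldsymbol\Sigma^1_2$.
By (a) we can choose $\xi$ for which this is false. \hfill$\square$

\begin{remark}
The axiom of constructibility yields a $\boldsymbol\Sigma^1_2$ set that is not Lebesgue measurable.
Martin's axiom with the negation of the continuum hypothesis makes all such sets measurable \cite[Chapters 25 and 26]{Jech}.
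So the statement that all sets $E_\xi$ are Lebesgue measurable is independent of ZFC, provided ZFC is consistent.
\end{remark}

\section{Conclusions}
Under assumption (A), the question of how the two horizons are related has the following answer.
For global optimality, problems with bounded processes reduce exactly to classical problems.
For strong local optimality they do so in the space of trajectories converging at infinity, which is the space used in \cite{Tauchnitz}.
Among all bounded trajectories this is in general impossible, even if only the existence of minimizers is to be preserved.
The boundary condition at infinity corresponds to one two-valued control.
Through this correspondence, a single on--off input is enough to give a polynomial control-affine system
an attainable set whose sections run through all Suslin subsets of a cube. \\
Two questions remain open.
The dimension of our universal system is large, and we do not know the least dimension in which a polynomial system with a compact control set has a non-Borel attainable set.
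We also do not know whether the interval-valued inputs in (\ref{System}) can be omitted, so that only switching between two polynomial vector fields remains.

\begin{thebibliography}{99}
\bibitem{AptOld} Apt, K.R., Olderog, E.-R.: Proof rules and transformations dealing with fairness. Sci. Comput. Programming 3, 65--100 (1983).
\bibitem{AsaMal} Asarin, E., Maler, O.: Achilles and the tortoise climbing up the arithmetical hierarchy. J. Comput. System Sci. 57, 389--398 (1998).
\bibitem{AseKry} Aseev, S.M., Kryazhimskii, A.V.: The Pontryagin maximum principle and optimal economic growth problems. Proc. Steklov Inst. Math. 257, 1--255 (2007).
\bibitem{BerShr} Bertsekas, D.P., Shreve, S.E.: Stochastic Optimal Control: The Discrete Time Case. Academic Press (1978).
\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998).
\bibitem{Bournez} Bournez, O.: Achilles and the tortoise climbing up the hyper-arithmetical hierarchy. Theoret. Comput. Sci. 210, 21--71 (1999).
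\bibitem{BouPou} Bournez, O., Pouly, A.: A universal ordinary differential equation. Log. Methods Comput. Sci. 16 (2020), arXiv:1702.08328.
\bibitem{Filippov} Filippov, A.F.: On certain questions in the theory of optimal control. SIAM J. Control 1, 76--84 (1962).
\bibitem{Garg} Garg, D., Hager, W.W., Rao, A.V.: Pseudospectral methods for solving infinite-horizon optimal control problems. Automatica 47, 829--837 (2011).
\bibitem{Halkin} Halkin, H.: Necessary conditions for optimal control problems with infinite horizons. Econometrica 42, 267--272 (1974).
\bibitem{Harel} Harel, D.: Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. J. ACM 33, 224--248 (1986).
\bibitem{Jech} Jech, T.: Set Theory, 3rd edn. Springer (2003).
\bibitem{Kechris} Kechris, A.S.: Classical Descriptive Set Theory. Springer (1995).
\bibitem{LojSus} {\L}ojasiewicz, S., Jr., Sussmann, H.J.: Some examples of reachable sets and optimal cost functions that fail to be subanalytic. SIAM J. Control Optim. 23, 584--598 (1985).
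\bibitem{Matiyasevich} Matiyasevich, Yu.V.: Hilbert's Tenth Problem. MIT Press (1993).
\bibitem{Neustadt} Neustadt, L.W.: The existence of optimal controls in the absence of convexity conditions. J. Math. Anal. Appl. 7, 110--117 (1963).
\bibitem{Richardson} Richardson, D.: Some undecidable problems involving elementary functions of a real variable. J. Symbolic Logic 33, 514--520 (1968).
\bibitem{Rogers} Rogers, H., Jr.: Theory of Recursive Functions and Effective Computability. McGraw-Hill (1967).
\bibitem{Tauchnitz} Tauchnitz, N.: Pontryagin's maximum principle for infinite horizon optimal control problems with bounded processes and with state constraints. arXiv:2007.09692 (2020).
\bibitem{Young} Young, L.C.: Lectures on the Calculus of Variations and Optimal Control Theory. Saunders (1969).
\end{thebibliography}

\end{document}
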